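\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\eps}{\epsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MISO}{\chi_{\mathrm{MISO}}}

\title{Sharp Thresholds for Cooperation over Noncoherent Regular-Fading Relay Channels at High Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fading number of the peak-power-limited noncoherent relay channel with regular Rayleigh fading is studied. Let $\eps_1^2$, $\eps_2^2$, and $\eps_3^2$ be the prediction errors of the transmitter--relay, transmitter--receiver, and relay--receiver fading. Koch and Kramer proved that the relay does not increase the fading number if $\eps_2^2\le\eps_3^2$, and that the fading number is within one bit of its value under full transmitter--relay cooperation if $\eps_1^2\le\eps_3^2$. Both results are made sharp. The full-cooperation value is attained if, and only if, $\eps_2^2\le\eps_3^2$ or $\eps_1^2\le\eps_3^2/e$. The worst-case gap is found for every ratio $\eps_1^2/\eps_3^2$, and the best constant in place of one bit is $1/e$ nats. Provided that the direct-link fading has a spectral density, the relay increases the fading number if, and only if, $\eps_3^2<\eps_2^2$, even when its own incoming link is memoryless. Finally, the three prediction errors do not determine the fading number to within any constant.
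\end{abstract}

\section{Introduction}
In a noncoherent fading relay channel, a transmitter and a relay convey a message to a receiver over links whose random gains are known to the terminals only in distribution. When these gains are regular, that is, not perfectly predictable from their past, capacity grows like $\log\log\SNR$ in the signal-to-noise ratio (SNR) \cite{LM03,L05}. What a relay contributes at high SNR is therefore measured by the constant term in the expansion of capacity, the \emph{fading number} of Lapidoth and Moser \cite{LM03}.

Fading numbers of multiple-antenna channels with memory were studied in \cite{LM06,KL05,M06}. The relay channel was treated by Koch and Kramer \cite{KK}, whose bounds are, to our knowledge, the best available. They reached two conclusions in terms of the prediction errors $\eps_1^2$, $\eps_2^2$, and $\eps_3^2$ of the transmitter--relay, transmitter--receiver, and relay--receiver links. First, the relay leaves the fading number unchanged if $\eps_2^2\le\eps_3^2$ and increases it if $\eps_2^2>\eps_1^2+\eps_3^2$. They left the intermediate range open. Second, if $\eps_1^2\le\eps_3^2$, then the fading number is within one bit of that of the multiple-input single-output (MISO) channel in which the relay is given the message. Their bounds coincide only when the relay is of no use.

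We obtain three results for the same model.
\begin{enumerate}
\item For $\eps_3^2<\eps_2^2$, the MISO fading number is attained if, and only if, $\eps_1^2\le\eps_3^2/e$. This gives the exact fading number in a regime where the relay is needed. Beyond the threshold we find the worst-case gap for each ratio $\eps_1^2/\eps_3^2$. In particular, one bit is replaced by the optimal constant $1/e$ nats, about $0.53$ bits.
\item If the direct-link fading has a spectral density, then the relay increases the fading number if, and only if, $\eps_3^2<\eps_2^2$. For such fading this settles the question left open in \cite{KK}, and the answer does not involve the transmitter--relay link.
\item Channels with the same three prediction errors can have fading numbers that are arbitrarily far apart.
\end{enumerate}
We do not determine the fading number exactly when $\eps_3^2<\eps_2^2$ and $\eps_1^2>\eps_3^2/e$. By the third result, a formula for that regime must involve more than the prediction errors.

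Sections~\ref{sec:model} and \ref{sec:cap} give the model and the known bounds. Section~\ref{sec:main} states the results, Sections~\ref{sec:ub}--\ref{sec:spec} prove them, and Section~\ref{sec:conc} concludes. The Appendix contains a coding argument.

\section{Channel Model}\label{sec:model}
We use the model of \cite{KK}. The transmitter maps a uniformly distributed message $M$ to $X^n=(X_1,\ldots,X_n)$. The relay symbol $X_{r,k}$ is a function of the earlier relay observations $Y_r^{k-1}$. The observations of the relay and the receiver are
\begin{align}
Y_{r,k}&=H_{1,k}X_k+Z_{r,k},\\
Y_k&=H_{2,k}X_k+H_{3,k}X_{r,k}+Z_k.
\end{align}
The message and the five fading and noise processes are independent. Throughout, Gaussian means zero-mean, circularly-symmetric, complex Gaussian. The additive noises are independent and identically distributed (i.i.d.) Gaussian sequences, scaled to have unit variance.

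Each $\{H_{\ell,k}\}$ is a stationary, ergodic, unit-variance Gaussian process with spectral distribution function $F_\ell$. It is \emph{regular}: its one-step prediction error \cite{Doob} satisfies
\begin{equation}
\eps_\ell^2=\exp\int_{-1/2}^{1/2}\log F_\ell'(\lambda)\,d\lambda>0 .
\end{equation}
The process \emph{has a spectral density} if $F_\ell$ is absolutely continuous. We assume this only where stated.

The inputs obey $|X_k|\le A$ and $|X_{r,k}|\le A_r$. We put $\SNR=A^2$ and keep $A/A_r$ fixed. Logarithms are natural.

\section{Channel Capacity and Fading Number}\label{sec:cap}
The capacity $C(\SNR)$ is the supremum of the rates at which the error probability can be made arbitrarily small. The fading number is
\[
\chi=\limsup_{\SNR\to\infty}\{C(\SNR)-\log\log\SNR\}.
\]
Link $\ell$ on its own has fading number \cite[Cor.~4.42]{LM03}
\[
\chi_\ell=-1-\gamma-\log\eps_\ell^2,
\]
where $\gamma$ is Euler's constant. The MISO channel has fading number $\MISO=\max\{\chi_2,\chi_3\}$ \cite{KL05}. In this notation, Theorems~1 and 2 of \cite{KK} read
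\begin{equation}\label{eq:KK}
\max\Bigl\{\chi_2,\ \chi_3-\log\Bigl(1+\frac{\eps_1^2}{\eps_3^2}\Bigr)\Bigr\}\le\chi\le\min\{\chi_1+\chi_2+2,\ \MISO\}.
\end{equation}

We shall use three standard facts. A unit-variance Gaussian $G$ satisfies
\begin{equation}\label{eq:G}
\E\log|G|^2=-\gamma,\qquad \E\bigl[|G|+|G|^{-1}\bigr]=\tfrac32\sqrt\pi .
\end{equation}
By Szeg\H{o}'s theorem, the covariance matrix $K_{\ell,n}$ of $H_{\ell,1},\ldots,H_{\ell,n}$ satisfies
\begin{equation}\label{eq:szego}
\lim_{n\to\infty}\frac1n\log\det(K_{\ell,n}+cI)=\int_{-1/2}^{1/2}\log(F_\ell'(\lambda)+c)\,d\lambda,\qquad c\ge0 .
\end{equation}
Finally, mutual information is lower semicontinuous under convergence in distribution \cite{Posner}.

\section{Main Results}\label{sec:main}
If $\eps_2^2\le\eps_3^2$, then \eqref{eq:KK} gives $\chi=\chi_2$. Our upper bound treats the remaining case.

\begin{theorem}[Upper bound]\label{th:ub}
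Let $\eps_3^2<\eps_2^2$. For every $0<t<1$,
\begin{equation}\label{eq:ub}
\chi\le(1-t)\chi_1+t\chi_3+t\log t+2.2\,\beta(t),
\end{equation}
where
\[
\beta(t)=\Biggl[\frac1{\eps_2^2}\Bigl(\frac{\eps_3^2}{\eps_2^2}\Bigr)^{t/(1-t)}\Biggr]^{1/3}.
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:ub}.\end{proof}

For the lower bound, define
\[
\tau=\frac{\eps_3^2}{e\,\eps_1^2}=e^{\chi_1-\chi_3-1},\qquad
\Gamma(\tau)=\begin{cases}\tau-1-\log\tau,&\tau<1,\\0,&\tau\ge1.\end{cases}
\]

\begin{theorem}[Lower bound]\label{th:lb}
Every channel of Section~\ref{sec:model} satisfies $\chi\ge\max\{\chi_2,\ \chi_3-\Gamma(\tau)\}$.
\end{theorem}
\begin{proof}See Section~\ref{sec:lb}.\end{proof}

The second term always exceeds its counterpart in \eqref{eq:KK}. This is clear for $\tau\ge1$, and for $\tau<1$ the difference is $\log(1+e\tau)-\tau>0$. The two theorems locate the threshold for attaining the MISO fading number.

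\begin{corollary}\label{cor:thr}
We have $\chi=\MISO$ if, and only if, $\eps_2^2\le\eps_3^2$ or $\eps_1^2\le\eps_3^2/e$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{th:lb} and \eqref{eq:KK}. Suppose that $\eps_3^2<\eps_2^2$ and $\tau<1$. Since $\log t\le t-1$, Theorem~\ref{th:ub} gives
\[
\chi-\chi_3\le(1-t)(1-t+\log\tau)+2.2\,\beta(t).
\]
As $t\uparrow1$ we have $\beta(t)=o(1-t)$, so the right-hand side is eventually negative.
\end{proof}

They also give the worst case beyond the threshold.

\begin{corollary}\label{cor:gap}
If $\eps_3^2<\eps_2^2$ and $\tau<1$, then
\begin{equation}\label{eq:gap}
\Gamma(\tau)-2.2\,\beta(\tau)\le\MISO-\chi\le\Gamma(\tau).
\end{equation}
For every $\tau>0$, the supremum of $\MISO-\chi$ over the channels with that value of $\tau$ is $\Gamma(\tau)$. Its supremum over the channels with $\eps_1^2\le\eps_3^2$ is $1/e$.
\end{corollary}
\begin{proof}
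Theorem~\ref{th:lb} and the choice $t=\tau$ in \eqref{eq:ub} give \eqref{eq:gap}. If $\eps_1,\eps_3\to0$ with $\eps_2$ and $\tau<1$ fixed, then $\beta(\tau)\to0$. Finally, $\eps_1^2\le\eps_3^2$ means $\tau\ge1/e$, the function $\Gamma$ is nonincreasing, and $\Gamma(1/e)=1/e$.
\end{proof}

Thus the lower bound is asymptotically exact when the two relay links fade slowly in the sense of this proof, whatever the shapes of their spectra. It is also accurate near the threshold: for fixed $\eps_2$ and $\eps_3$ and $\tau\uparrow1$, we have $\Gamma(\tau)\sim(1-\tau)^2/2$, while $\beta(\tau)$ is exponentially small in $1/(1-\tau)$.

Consider the examples of \cite[Sec.~V]{KK}, where $\eps_2^2=1$ and $\eps_3^2=10^{-2}$. For $\eps_1^2=10^{-4}$ we obtain $\chi=\chi_3\approx3.028$. For $\eps_1^2=10^{-2}$, taking $t=3/4$, we obtain $2.660\le\chi\le2.835$. The earlier bounds were approximately $2.335$ and $3.028$.

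We next ask when the relay is of any use.

\begin{theorem}[Benefit of the relay]\label{th:help}
Suppose that $\{H_{2,k}\}$ has a spectral density, or that $\eps_1^2<\eps_2^2$. Then
\[
\chi>\chi_2\quad\text{if, and only if,}\quad\eps_3^2<\eps_2^2 .
\]
\end{theorem}
\begin{proof}Necessity is contained in \eqref{eq:KK}. For sufficiency, see Section~\ref{sec:help}.\end{proof}

The theorem covers channels with $\eps_1^2\ge\eps_2^2$, where a relay that decodes the whole message cannot improve on $\chi_2$. The gain that the proof provides for them may be very small. The last result shows that the true gain can also be large.

\begin{theorem}[Dependence on the spectra]\label{th:spec}
For every $0<\eps<1$ there are two channels, each with spectral densities and with $\eps_1^2=\eps_2^2=\eps^2$ and $\eps_3^2=\eps^4$, whose fading numbers satisfy, respectively,
\[
\chi\le\chi_2+8\qquad\text{and}\qquad\chi\ge\chi_2+\frac14\log\frac1{8\eps^2}.
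\]
\end{theorem}
\begin{proof}See Section~\ref{sec:spec}.\end{proof}

On the second channel, direct transmission and (full) decode-and-forward achieve at most $\chi_1=\chi_2$. The better of the two can therefore be arbitrarily far from capacity, whereas on the Gaussian relay channel it is within one bit \cite{ADT}.

\section{Proof of Theorem~\ref{th:ub}}\label{sec:ub}
The upper bound in \eqref{eq:KK} maximizes the two cuts separately, but the cuts favor different inputs. The receiver profits from the better link only when the relay is stronger than the transmitter, and the relay's log-power should then be spread uniformly. This restricts the range of powers with which the transmitter can address the relay. We capture the conflict by applying the duality method of \cite{LM03} to both cuts, with test densities whose input-dependent terms cancel in a weighted sum.

Fix $0<t<1$ and $0<\theta<1$. Set
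\[
\beta=\beta(t),\qquad r=\frac{1-t}{t},\qquad\Delta=\chi_3-\chi_2,\qquad\mu=\beta e^{\Delta/r},
\]
so that $\eps_2^2\mu=\beta^{-2}$. Let $L=\log(1+A^2+A_r^2)$. Given a code of length $n$, define
\begin{gather*}
P_k=1+|X_k|^2,\qquad Q_k=P_k+|X_{r,k}|^2,\qquad v_k=\frac{\log(1+|X_{r,k}|^2)}{L},\\
S_k=\mathbf 1\{P_k>\theta|X_{r,k}|^2\},\qquad T_k=\mathbf 1\{\theta P_k>|X_{r,k}|^2\}.
\end{gather*}
These are functions of $(M,Y_r^{k-1})$, and $T_k\le S_k$. The term that will cancel is
\[
\Psi=\frac1n\sum_{k=1}^n\E\bigl[r\log(v_k+\beta)+\Delta T_k\bigr].
\]
In this section, $o(1)$ vanishes as $\SNR\to\infty$ for fixed $t$ and $\theta$, uniformly in $k$, $n$, and the code. For $a\ge0$ put
\[
\psi_a(z)=\exp\bigl(-\operatorname{dist}(z,[0,a])/\sqrt L\bigr),\qquad\text{so that}\quad\int_{\mathbb R}\psi_a=a+2\sqrt L .
\]

\begin{lemma}\label{lem:dual}
Let $Y=\sqrt P\,G$, where $P\ge1$ is bounded and $G$ is unit-variance Gaussian. Let $S$ be finite-valued and $\Omega$ arbitrary; no independence is assumed. Let $f(s,z)>0$ be a function determined by $\Omega$ such that $\log f(s,\cdot)$ is $L^{-1/2}$-Lipschitz, and let $N=\sum_s\int f(s,z)\,dz<\infty$. Then
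\[
H(S|\Omega)+h(Y|S,\Omega)\le\E\log\frac{\pi PN}{f(S,\log P)}-\gamma+o(1).
\]
\end{lemma}
\begin{proof}
Given $\Omega$, the function $f(s,\log|y|^2)/(\pi N|y|^2)$ is a probability density in $(s,y)$. Bound the entropy by the cross-entropy with respect to it, and use \eqref{eq:G}. Replacing the argument $\log|Y|^2$ of $f$ by $\log P$ costs at most $L^{-1/2}\E\bigl|\log|G|^2\bigr|$.
\end{proof}

\subsection{The cut at the receiver}
The inputs are functions of $(M,Y_r^n)$, which is independent of $\{H_{2,k}\}$, $\{H_{3,k}\}$, and $\{Z_k\}$. Hence $Y_k/\sqrt{Q_k}$ is unit-variance Gaussian. Apply Lemma~\ref{lem:dual} with constant $S$ and $\Omega$ and with
\[
f(z)=(\bar z/L+\beta)^r\psi_L(z),
\]
where $\bar z$ is the point of $[0,L]$ nearest to $z$. The Lipschitz condition holds for large $L$. Since $r+1=1/t$, we have $N\le Lt(1+\beta)^{1/t}(1+o(1))$. Also $f(\log Q_k)\ge(v_k+\beta)^r$. Therefore
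\[
h(Y_k)\le\E\log(\pi Q_k)-\gamma+\log(tL)+\frac\beta t-r\,\E\log(v_k+\beta)+o(1).
\]
Conditioning on $Y_r^n$ and on the entire past of the fading and the noise gives
\begin{align*}
h(Y_k|M,Y^{k-1})&\ge\E\log\bigl(\pi e(1+\eps_2^2|X_k|^2+\eps_3^2|X_{r,k}|^2)\bigr)\\
&\ge\E\bigl[\log(\pi e\eps_3^2Q_k)+\Delta T_k\bigr]-\theta .
\end{align*}
Indeed, the variance in the first line is always at least $\eps_3^2Q_k$, and it is at least $\eps_2^2Q_k/(1+\theta)$ when $T_k=1$. Subtracting and summing over $k$,
\begin{equation}\label{eq:mac}
\frac1nI(M;Y^n)\le\log L+\chi_3+\log t+\frac\beta t-\Psi+\theta+o(1).
\end{equation}

\subsection{The cut at the transmitter}
Let $\cS=\{k:S_k=1\}$ and $V_k=H_{2,k}X_k+Z_k$. Put $D_k=0$ for $k\in\cS$ and $D_k=V_k/X_{r,k}$ otherwise, and let $W_k=H_{3,k}+D_k$. Then $Y_k=W_kX_{r,k}+S_kV_k$, so
\begin{equation}\label{eq:three}
I(M;Y^n)\le I(M;S^n,Y_r^n)+I(M;V_\cS|S^n,Y_r^n)+I(M;W^n|S^n,Y_r^n,V_\cS).
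\end{equation}

\emph{First term.} The variable $G_k=Y_{r,k}/\sqrt{P_k}$ is unit-variance Gaussian. Apply Lemma~\ref{lem:dual} to $(S_k,Y_{r,k})$ with $\Omega=(S^{k-1},Y_r^{k-1})$, which determines $v_k$, and with
\[
f(0,z)=\psi_{Lv_k}(z),\qquad f(1,z)=\beta\psi_L(z)+\mu\psi_0(z-Lv_k).
\]
Here $N=L(v_k+\beta)(1+o(1))$. There are three cases.
\begin{itemize}
\item If $S_k=0$, then $0\le\log P_k\le Lv_k$, so $f(0,\log P_k)=1$.
\item If $T_k=1$, then $f(1,\log P_k)\ge\beta=\mu e^{-\Delta/r}$.
\item If $S_k=1$ and $T_k=0$, then $\theta P_k\le1+|X_{r,k}|^2\le2P_k/\theta$, so $f(1,\log P_k)\ge\mu(1-o(1))$.
\end{itemize}
In every case, $-\log f(S_k,\log P_k)\le-S_k\log\mu+\Delta T_k/r+o(1)$. Moreover, $S^k$ is a function of $(M,Y_r^{k-1})$, and
\begin{equation}\label{eq:h1}
h(Y_{r,k}|M,Y_r^{k-1})\ge\E\log\bigl(\pi e(1+\eps_1^2|X_k|^2)\bigr)\ge\E\log(\pi e\eps_1^2P_k).
\end{equation}
The chain rule now yields
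\begin{equation}\label{eq:t1}
\frac1nI(M;S^n,Y_r^n)\le\log L+\chi_1+\frac\Psi r-\frac{\log\mu}n\sum_k\E S_k+o(1).
\end{equation}

\emph{Second term.} Given $(M,Y_r^n)$, the set $\cS$ is fixed and $V_\cS$ is Gaussian with component variances $P_k$. As in \eqref{eq:h1}, its entropy is at least $\sum_{k\in\cS}\log(\pi e\eps_2^2P_k)$. To bound $h(V_\cS|S^n,Y_r^n)$ we use the probability densities $q_{c,\varsigma}$ on $\mathbb C$ defined by
\begin{equation}\label{eq:q}
-\log q_{c,\varsigma}(y)=\log(\pi\varsigma^2)+2\log\bigl(1+|y-c|^2/\varsigma^2\bigr).
\end{equation}
For $V_k$ take $c=0$ and $\varsigma=|Y_{r,k}|$. By Jensen's inequality,
\[
\E\bigl[-\log q_{0,|Y_{r,k}|}(V_k)\bigm|M,Y_r^n\bigr]\le\log(\pi P_k)+2\log(|G_k|+|G_k|^{-1}).
\]
Consequently,
\begin{align}
I(M;V_\cS|S^n,Y_r^n)-\log\mu\sum_k\E S_k
&\le\sum_k\E\Biggl[2S_k\log\frac{|G_k|+|G_k|^{-1}}{\sqrt{e\eps_2^2\mu}}\Biggr]\nonumber\\
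&\le3\sqrt\pi\,e^{-3/2}\beta n\le1.2\,\beta n .\label{eq:t2}
\end{align}
The second step uses $\eps_2^2\mu=\beta^{-2}$, \eqref{eq:G}, and the pointwise inequality $S_k\log x\le x/e$. It is therefore valid although $S_k$ and $G_k$ may be dependent.

\emph{Third term.} The vector $H_3^n$ is independent of $(M,Y_r^n,V^n)$, which determines $D^n$. So the third term is at most $h(W^n)-h(H_3^n)$. The second-moment matrix $\Sigma$ of $D^n$ has trace at most $n\theta$, because $P_k\le\theta|X_{r,k}|^2$ for $k\notin\cS$. The Gaussian maximum-entropy bound and the monotonicity and concavity of $\log\det$ give
\[
h(W^n)-n\log(\pi e)\le\log\det(K_{3,n}+\sqrt\theta I+\Sigma)\le\log\det(K_{3,n}+\sqrt\theta I)+n\sqrt\theta .
\]
By \eqref{eq:szego}, the third term is thus at most $n\kappa_n(\theta)$, where $\kappa_n(\theta)$ depends on neither the code nor the SNR, and
\begin{equation}\label{eq:t3}
\lim_{n\to\infty}\kappa_n(\theta)=\sqrt\theta+\int_{-1/2}^{1/2}\log\Bigl(1+\frac{\sqrt\theta}{F_3'(\lambda)}\Bigr)d\lambda .
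\end{equation}
By regularity and dominated convergence, this limit tends to zero as $\theta\downarrow0$.

Inserting the three estimates into \eqref{eq:three}, we obtain
\begin{equation}\label{eq:bc}
\frac1nI(M;Y^n)\le\log L+\chi_1+\frac\Psi r+1.2\,\beta+\kappa_n(\theta)+o(1).
\end{equation}

\subsection{Combining the cuts}
Add $t$ times \eqref{eq:mac} to $1-t$ times \eqref{eq:bc}. Since $(1-t)/r=t$, the terms in $\Psi$ cancel:
\[
\frac1nI(M;Y^n)\le\log L+(1-t)\chi_1+t\chi_3+t\log t+2.2\,\beta+\theta+\kappa_n(\theta)+o(1).
\]
Apply Fano's inequality, and let $n\to\infty$, $\SNR\to\infty$, and $\theta\downarrow0$, in this order. Since $\log L-\log\log\SNR\to0$, the theorem follows.

\section{Proof of Theorem~\ref{th:lb}}\label{sec:lb}
The bound $\chi\ge\chi_2$ is in \eqref{eq:KK}. For the other bound we use the following result.

\begin{proposition}[Decode-and-forward {\cite[Prop.~2]{KK}}]\label{pr:df}
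If the pairs $(X_k,X_{r,k})$ are i.i.d.\ and satisfy the peak constraints, then
\[
C(\SNR)\ge\lim_{n\to\infty}\frac1n\min\{I(X^n;Y_r^n|X_r^n),\ I(X^n,X_r^n;Y^n)\}.
\]
\end{proposition}

In \cite{KK} the two log-powers are independent and occupy disjoint intervals. We instead let the transmitter use the whole range below the \emph{current} log-power of the relay.

\subsection{Information rates at high SNR}
In all lower bounds we take $L=\log(1+\min\{A^2,A_r^2\})$, so that again $\log L-\log\log\SNR\to0$. Boldface denotes blocks of a fixed length $m$, and $o(1)$ refers to $\SNR\to\infty$. Put
\[
\chi_{\ell,m}=-1-\gamma-\frac1m\log\det K_{\ell,m}.
\]
By \eqref{eq:szego}, $\chi_{\ell,m}\to\chi_\ell$ as $m\to\infty$. A symbol of \emph{level} $u\in[0,1]$ has magnitude $\sqrt{e^{Lu}-1}$ and a uniform phase independent of everything else.

Three entropy relations will recur. First, a change of variables shows that a circularly-symmetric $X$ satisfies
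\begin{equation}\label{eq:hX}
h(X)=h\bigl(\log(1+|X|^2)\bigr)+\E\log\bigl(\pi(1+|X|^2)\bigr).
\end{equation}
Second, let $O_k=H_{\ell,k}X_k+N_k$, where the $X_k$ are independent of each other and of the fading and $\mathbf N$. Conditioning on the fading and on $\mathbf N$ gives
\begin{equation}\label{eq:hlow}
h(\mathbf O)\ge\sum_k\bigl(h(X_k)-\gamma\bigr).
\end{equation}
Both relations also hold conditionally. Third, suppose that $\mathbf O$ is Gaussian given the inputs. Let $c_k$ be functions of the inputs such that the conditional covariance matrix of $(O_k/c_k)_k$ is uniformly bounded and tends in probability to a positive definite $K$. Since its log-determinant is bounded above, Fatou's lemma gives
\begin{equation}\label{eq:hup}
h(\mathbf O|\bX,\bX_r)\le\sum_k\E\log(\pi e|c_k|^2)+\log\det K+o(1).
\end{equation}
We always take $c_k=\sqrt{1+|x|^2}\,x/|x|$, where $x$ is the stronger of the inputs present in $O_k$.

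\begin{lemma}\label{lem:lev}
Let $(u,v)$ have finite differential entropy and satisfy $0<u<v\le1$ almost surely. Let the levels $(u_k,v_k)$ of $(X_k,X_{r,k})$ be i.i.d.\ copies of $(u,v)$. Then
\begin{align}
\tfrac1mI(\bX;\bY_r|\bX_r)&\ge\log L+\chi_{1,m}+h(u|v)-o(1),\label{eq:l1}\\
\tfrac1mI(\bX,\bX_r;\bY)&\ge\log L+\chi_{3,m}+h(v)-o(1),\label{eq:l2}
\end{align}
and $I(\bX_r;\bY)\to\infty$.
\end{lemma}
\begin{proof}
The marginal and conditional entropies of $u$ and $v$ are nonpositive, so by the chain rule they are finite. For \eqref{eq:l1}, use \eqref{eq:hX} and \eqref{eq:hlow} given $\bX_r$, and \eqref{eq:hup} with $K=K_{1,m}$.

Since $(1+|X_k|^2)/(1+|X_{r,k}|^2)$ is at most $1$ and tends to zero almost surely, \eqref{eq:hup} applies to $\bY$ with $K=K_{3,m}$. The same calculation, now given $\bX$, shows that
\[
\tfrac1mI(\bX_r;\bY|\bX)\ge\log L+\chi_{3,m}+h(v|u)-o(1).
\]
Furthermore, $L^{-1}\log|Y_k|^2\to v_k$ almost surely. Data processing and lower semicontinuity give $\liminf I(\bX;\bY)\ge mI(u;v)$ and $\liminf I(\bX_r;\bY)\ge mI(v;v)=\infty$. The chain rule and $h(v|u)+I(u;v)=h(v)$ give \eqref{eq:l2}.
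\end{proof}

\subsection{Choosing the levels}
For i.i.d.\ inputs, both informations in Proposition~\ref{pr:df} are superadditive in $n$. Each normalized limit is therefore at least its value at $n=m$. Applying Lemma~\ref{lem:lev} and letting $m\to\infty$ gives
\[
\chi\ge\min\{\chi_1+h(u|v),\ \chi_3+h(v)\}.
\]
For $0<t\le1$, let $v$ have density $t^{-1}v^{1/t-1}$ on $(0,1)$, and let $u$ be uniform on $(0,v)$ given $v$. Then $h(u|v)=\E\log v=-t$ and $h(v)=1-t+\log t$. Hence
\[
\chi\ge\chi_3+1-t+\min\{\log\tau,\log t\}.
\]
The choice $t=\min\{\tau,1\}$ proves the theorem.

\section{Proof of Theorem~\ref{th:help}}\label{sec:help}
We alternate between two modes. In the first, the relay transmits, which produces a surplus at the receiver's cut and a deficit at the transmitter's cut. In the second, the relay is silent and collects information, which has the opposite effect. The surplus is small when $\chi_3$ is close to $\chi_2$, so the second mode must convert it at an arbitrarily favorable rate. We achieve this with rare increases of the transmit power. The receiver cannot tell a typical increase from a peak of the fading, and the relay can report its own detections at very little cost.

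Related ideas are flash signaling at low SNR \cite{Verdu} and the alternation of compression and decoding across blocks in \cite{MHU}.

\subsection{Combining two modes}
A \emph{mode} of length $m$ consists of:
\begin{itemize}
\item independent bounded random vectors $U$, $J$, $\Xi$, and $\bX_r$, with $J$ finite-valued;
\item an input $\bX$ that is a continuous function of $(U,J,\Xi)$;
\item a finite-valued report $\hat Y=\varphi(U,\bY_r)$, where $\varphi$ is continuous at $(U,\bY_r)$ almost surely.
\end{itemize}
The inputs must satisfy the peak constraints. The vector $U$ is the part that the relay decodes. With each mode we associate
\begin{align*}
R_0&=I(\bX_r;\bY)-H(\hat Y),\\
R_1&=I(U;\bY_r)+I(J,\Xi;\bY,\hat Y|U,\bX_r),\\
R_2&=I(\bX,\bX_r;\bY)-H(\hat Y|J).
\end{align*}
The next proposition carries the combined scheme of Cover and El~Gamal \cite[Th.~7]{CE} over to fading with memory.

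\begin{proposition}\label{pr:modes}
Let two modes of length $m$ have values $R_i$ and $R_i'$, and let $0<w<1$. If $wR_0+(1-w)R_0'>0$, then
\[
m\,C(\SNR)\ge\min_{i=1,2}\{wR_i+(1-w)R_i'\}.
\]
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

For the first mode we use essentially the inputs of \cite{KK}. The levels $u$ and $v$ are independent and uniform on $(0,\alpha)$ and $(\alpha,1)$, we take $U=\bX$, and $J$, $\Xi$, and $\hat Y$ are constant. Lemma~\ref{lem:lev} applies with $h(u|v)=\log\alpha$ and $h(v)=\log(1-\alpha)$, and it shows that $R_0\to\infty$.

Call a mode \emph{silent} if $\bX_r=0$ and $H(\hat Y)\le m\log2$. Say that $(x,y)$ is \emph{attainable} if for every $\delta>0$ there are arbitrarily large $m$ for which, at all sufficiently large SNR, some silent mode satisfies
\[
R_1/m\ge\log L+\chi_2+x-\delta,\qquad R_2/m\ge\log L+\chi_2-y-\delta .
\]
For such a pair, Proposition~\ref{pr:modes} gives, for all $0<\alpha,w<1$,
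\begin{equation}\label{eq:mix}
\chi-\chi_2\ge\min\{(1-w)x-wc_\alpha,\ wg_\alpha-(1-w)y\},
\end{equation}
where
\[
c_\alpha=\chi_2-\chi_1-\log\alpha,\qquad g_\alpha=\chi_3-\chi_2+\log(1-\alpha).
\]
Since $\chi_3>\chi_2$, we can fix $\alpha$ so small that both are positive. It then suffices to find an attainable pair with
\begin{equation}\label{eq:goal}
0\le y/g_\alpha<x/c_\alpha ,
\end{equation}
because $w/(1-w)$ can be placed strictly between these two ratios.

In all our silent modes, the $X_k$ are independent and circularly symmetric, $|X_k|\to\infty$ in probability, and $h(\log(1+|X_k|^2))\ge\log L-o(1)$. By \eqref{eq:hX}--\eqref{eq:hup},
\begin{equation}\label{eq:I0}
I(\bX;\bY)\ge I_0:=\sum_{k=1}^m\bigl(h(X_k)-\gamma\bigr)-h(\bY|\bX)\ge m(\log L+\chi_{2,m})-o(1).
\end{equation}

Suppose first that $\eps_1^2<\eps_2^2$. Take uniform levels on $(0,1)$, let $U=\bX$, and let $J$, $\Xi$, and $\hat Y$ be constant. By \eqref{eq:I0} and its analogue for $\bY_r$, the pair $(\chi_1-\chi_2,0)$ is attainable, and it satisfies \eqref{eq:goal}. It remains to treat the case where $\{H_{2,k}\}$ has a spectral density.

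\subsection{A silent mode with rare flashes}
Fix $s\ge2$ and a positive integer $d$ dividing $m$, and let $\cD=\{d,2d,\ldots,m\}$. Take the following variables independent. The phases of the $X_k$ are uniform. Each $\log B_k$ is uniform on $[0,L-\log s]$. The variable $J_k$ is Bernoulli with mean $e^{-s}$ for $k\in\cD$, and $J_k=0$ otherwise. Set
\[
1+|X_k|^2=B_ks^{J_k},\qquad\hat Y_k=\mathbf 1\{|Y_{r,k}|^2>2sB_k\}.
\]
Let $U=B_\cD$, $J=J_\cD$, and $\hat Y=\hat Y_\cD$. Let $\Xi$ consist of all phases and the remaining $B_k$.

For $k\in\cD$ define
\[
a=I(J_k;\hat Y_k|Y_k,B_k),\qquad b=H(\hat Y_k|J_k).
\]
Given $(B_k,J_k)$, the outputs $Y_k$ and $Y_{r,k}$ are independent Gaussians of the same variance $B_ks^{J_k}$. Hence $a$ and $b$ depend only on $s$, and, whatever the spectra,
\begin{equation}\label{eq:same}
I(B_k;Y_{r,k})=I(B_k;Y_k).
\end{equation}
Since $H(\hat Y|J)\le mb/d$, we have
\begin{equation}\label{eq:R2}
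R_2\ge I_0-mb/d .
\end{equation}

To bound $R_1$, we start from the chain rule:
\begin{equation}\label{eq:R1a}
R_1\ge I(U;\bY_r)+I(J;\bY,\hat Y|U)+h(\bY|U,J)-h(\bY|\bX).
\end{equation}
By the independence of the $B_k$ and $J_k$, then by \eqref{eq:same}, and then by \eqref{eq:hlow},
\begin{align}
I(U;\bY_r)+I(J;\bY,\hat Y|U)
&\ge\sum_{k\in\cD}\bigl[I(B_k;Y_{r,k})+I(J_k;Y_k,\hat Y_k|B_k)\bigr]\nonumber\\
&=\sum_{k\in\cD}\bigl[I(B_k,J_k;Y_k)+a\bigr]\nonumber\\
&\ge\sum_{k\in\cD}\Bigl[h(X_k)-\gamma-\E\log\bigl(\pi e(1+|X_k|^2)\bigr)+a\Bigr].\label{eq:R1b}
\end{align}
Next, split $\bY$ into $Y_\cD$ and the rest. Condition both parts on $X_\cD$, and the second part also on the fading and the noise. This gives
\begin{equation}\label{eq:R1c}
h(\bY|U,J)\ge h(Y_\cD|X_\cD)+\sum_{k\notin\cD}\bigl(h(X_k)-\gamma\bigr).
\end{equation}
Let $\nu_d\le1$ be the variance of $H_{2,d}$ given $\{H_{2,j}:j\le0\}$. Because the points of $\cD$ are $d$ apart, the chain rule yields
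\begin{equation}\label{eq:R1d}
h(Y_\cD|X_\cD)\ge\sum_{k\in\cD}\E\log\bigl(\pi e\nu_d(1+|X_k|^2)\bigr).
\end{equation}
Together, \eqref{eq:R1a}--\eqref{eq:R1d} give $R_1\ge I_0+m(a+\log\nu_d)/d$. In view of \eqref{eq:I0} and \eqref{eq:R2}, the pair
\begin{equation}\label{eq:pair}
(x,y)=\Bigl(\frac{a+\log\nu_d}d,\ \frac bd\Bigr)
\end{equation}
is attainable.

\subsection{Choosing $s$ and $d$}
The report $\hat Y_k$ equals $1$ with probability $e^{-2}$ if $J_k=1$, and with probability $e^{-2s}$ if $J_k=0$. The binary entropy of $p$ is at most $p\log(e/p)$, so
\begin{equation}\label{eq:b}
b\le e^{-s}\log2+(2s+1)e^{-2s}.
\end{equation}

Let $\Lambda=|Y_k|^2/B_k$. Given $J_k$, it is exponential with mean $s^{J_k}$ and independent of $\hat Y_k$. The triple $(J_k,\Lambda,\hat Y_k)$ is independent of $(B_k,\arg Y_k)$. Thus $a$ is an expected relative entropy:
\[
a=\E\,D\bigl(P_{\hat Y_k|J_k}\bigm\|P_{\hat Y_k|\Lambda}\bigr).
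\]
When $\Lambda\le s/2$, the posterior odds of $J_k=1$ are
\[
\frac{e^{-s}}{1-e^{-s}}\cdot\frac{e^{\Lambda-\Lambda/s}}s\le e^{-s/2},
\]
and hence $\Pr(\hat Y_k=1|\Lambda)\le e^{-2}e^{-s/2}+e^{-2s}\le e^{-s/2}$. The relative entropy of a Bernoulli law of mean $p$ with respect to one of mean $q$ is at least $p\log(1/q)-\log2$. Keeping only the event $\{J_k=1,\ \Lambda\le s/2\}$, we find
\begin{equation}\label{eq:a}
a\ge e^{-s}\bigl(1-e^{-1/2}\bigr)\Bigl(\frac{s}{2e^2}-\log2\Bigr).
\end{equation}
By \eqref{eq:b} and \eqref{eq:a}, $a/b\to\infty$ as $s\to\infty$. Fix $s$ such that $a/c_\alpha>b/g_\alpha$.

A regular process with a spectral density has no deterministic part in its Wold decomposition \cite[Ch.~XII]{Doob}. Therefore $\nu_d\to1$ as $d\to\infty$. For large $d$, the pair \eqref{eq:pair} satisfies \eqref{eq:goal}, and the theorem is proved.

\section{Proof of Theorem~\ref{th:spec}}\label{sec:spec}
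In both channels, $\{H_{3,k}\}$ has any spectral density with prediction error $\eps^4$, and $\{H_{1,k}\}$ is the Gauss--Markov process
\[
H_{1,k}=\sqrt{1-\eps^2}\,H_{1,k-1}+\eps\,\xi_k
\]
with i.i.d.\ unit-variance Gaussian innovations $\xi_k$. Only the direct links differ.

\subsection{A channel with a bounded gain}
Let $F_2=F_1$. The ratio $H_{2,k}/H_{1,k}$ is then highly predictable, which limits the value of a second observation; compare the analysis of receive diversity in \cite{LM06}.

We use $L$, $P_k$, $V_k$, and $\psi_a$ from Section~\ref{sec:ub}, but now put $S_k=\mathbf 1\{|X_k|<1/\eps\}$. Since $Y^n$ is a function of $(Y_r^n,V^n)$ and the independent vector $H_3^n$,
\[
I(M;Y^n)\le I(M;S^n,Y_r^n)+\sum_kI_k,\qquad I_k=I(M;V_k|S^n,Y_r^n,V^{k-1}).
\]
Apply Lemma~\ref{lem:dual} with $f(0,z)=\psi_L(z)$ and $f(1,z)=\sqrt L\,\psi_0(z)$, for which $N=3L+2\sqrt L$. When $S_k=1$ we have $P_k\le1+\eps^{-2}$. With \eqref{eq:h1}, this gives
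\begin{equation}\label{eq:low}
I(M;S^n,Y_r^n)\le n\bigl(\log L+\chi_1+\log3+o(1)\bigr)-\tfrac12\log L\sum_k\E S_k .
\end{equation}

Let $\Phi_k=V_k/Y_{r,k}$. Given $M$, this is a ratio of independent Gaussians of equal variance, so $\log(1+|\Phi_k|^2)$ has mean $1$. Also $h(V_k|M,Y_r^n,V^{k-1})\ge\E\log(\pi e\eps^2P_k)$. Call $k$ \emph{good} if $k\ge2$ and $S_{k-1}=S_k=0$. We bound $I_k$ by a cross-entropy with respect to \eqref{eq:q}, evaluating the contribution of each value of $M$ separately.

If $k$ is not good, take $c=0$ and $\varsigma=|Y_{r,k}|$. The contribution is at most $1-\gamma+\log(1/\eps^2)$.

If $k$ is good, take $c=\Phi_{k-1}Y_{r,k}$ and $\varsigma=\eps|Y_{r,k}|$. The contribution is at most
\begin{equation}\label{eq:good}
-1-\gamma+2\,\E\bigl[\log\bigl(1+|\Phi_k-\Phi_{k-1}|^2/\eps^2\bigr)\bigm|M\bigr].
\end{equation}
For $j=k-1,k$ write $\tilde H_{1,j}=Y_{r,j}/X_j$ and $\tilde H_{2,j}=V_j/X_j$. Then $\tilde H_{\ell,k}=\sqrt{1-\eps^2}\,\tilde H_{\ell,k-1}+\eps N_\ell$, where $N_\ell$ has variance at most $3$. It follows that
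\[
(\Phi_k-\Phi_{k-1})/\eps=(N_2-N_1\Phi_{k-1})/\tilde H_{1,k}.
\]
By the Cauchy--Schwarz inequality, the argument of the logarithm in \eqref{eq:good} is at most
\[
(1+|N_1|^2+|N_2|^2)\,(1+|\Phi_{k-1}|^2)\,(1+|\tilde H_{1,k}|^{-2}).
\]
The logarithms of the three factors have means at most $\log7$, $1$, and $\log2+\gamma$. Here we use Jensen's inequality and the fact that $\tilde H_{1,k}$ is Gaussian of variance at least $1$. So \eqref{eq:good} is at most $2\log14+1+\gamma<6.86$.

At most $1+2\sum_kS_k$ indices are not good. Hence
\[
\sum_kI_k\le6.86\,n+\Bigl(1+2\sum_k\E S_k\Bigr)\log\frac1{\eps^2}.
\]
For large $L$, the multiple of $\sum_k\E S_k$ is absorbed by the last term of \eqref{eq:low}. Fano's inequality gives $\chi\le\chi_1+\log3+6.86<\chi_2+8$.

\subsection{A channel with a large gain}
Let
\[
F_2'(\lambda)=\begin{cases}1+\sqrt{1-\eps^4},&|\lambda|\le1/4,\\1-\sqrt{1-\eps^4},&1/4<|\lambda|\le1/2.\end{cases}
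\]
Then $\eps_2^2=\eps^2$. The autocovariance vanishes at nonzero even lags, so the even-indexed $H_{2,k}$ are i.i.d.

Let $m$ be even and $\cD=\{2,4,\ldots,m\}$. Take the silent mode with i.i.d.\ uniform levels on $(0,1)$, in which $U=X_\cD$, the vector $\Xi$ contains the other inputs, and $J$ and $\hat Y$ are constant. Then $R_2\ge I_0$. Using $I(U;\bY_r)\ge I(X_\cD;Y_{r,\cD})$, \eqref{eq:hlow}, and the argument for \eqref{eq:R1c}, we get
\[
R_1\ge I_0+h(Y_\cD|X_\cD)-h(Y_{r,\cD}|X_\cD).
\]
The first entropy equals $\sum_{k\in\cD}\E\log(\pi e(1+|X_k|^2))$. The covariance matrix of $H_{1,\cD}$ has determinant $(2\eps^2-\eps^4)^{m/2-1}$. So \eqref{eq:hup} yields
\[
R_1\ge I_0+\Bigl(\frac m2-1\Bigr)\log\frac1{2\eps^2}-o(1).
\]
Thus $\bigl(\frac12\log\frac1{2\eps^2},0\bigr)$ is attainable. Taking $\alpha=w=1/2$ in \eqref{eq:mix}, we conclude that
\[
\chi-\chi_2\ge\min\Bigl\{\frac14\log\frac1{8\eps^2},\ \frac12\log\frac1{2\eps^2}\Bigr\}=\frac14\log\frac1{8\eps^2}.
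\]

\section{Conclusion}\label{sec:conc}
The fading number of the regular-fading relay channel lies between those of the direct link and the MISO channel. The prediction errors decide when it equals the upper value: this happens precisely when $\eps_2^2\le\eps_3^2$ or $\eps_1^2\le\eps_3^2/e$. If the direct-link fading has a spectral density, they also decide when it equals the lower value: this happens precisely when $\eps_2^2\le\eps_3^2$. In between, the fading number can depend strongly on the shapes of the spectra, and its exact value remains open. We also do not know whether Theorem~\ref{th:help} holds when $F_2$ has a singular part and $\eps_1^2\ge\eps_2^2$.

\appendix[Proof of Proposition~\ref{pr:modes}]
We use \cite[Th.~7]{CE} with its cooperation variable set to a constant. It concerns a discrete memoryless relay channel and a distribution $p(u)p(x|u)p(x_r)p(\hat y|u,x_r,y_r)$ such that
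\begin{equation}\label{eq:CEc}
I(\hat Y;Y_r|U,X_r,Y)<I(X_r;Y).
\end{equation}
It states that the capacity is then at least
\begin{equation}\label{eq:CE}
\min\bigl\{I(U;Y_r|X_r)+I(X;Y,\hat Y|U,X_r),\ \ I(X,X_r;Y)-I(\hat Y;Y_r|U,X,X_r,Y)\bigr\}.
\end{equation}
The SNR and $m$ are fixed below. By continuity, we may assume that $w$ is rational.

\textbf{Quantization.} In each mode, replace $U$, $\Xi$, and $\bX_r$ by finite-valued functions of themselves that take values in their supports and converge to them. Pass the outputs through finite quantizers, common to both modes, that converge to the identity uniformly on bounded sets. Compute $\bX$ and $\hat Y$ from the quantized variables. The peak constraints are preserved, and all variables converge almost surely.

By independence, the conditional information in $R_1$ equals $I(J,\Xi;\bY,\hat Y,U,\bX_r)$. Every information in $R_0$, $R_1$, and $R_2$ is therefore lower semicontinuous along the approximation. The subtracted entropies converge, since they concern fixed finite alphabets. So fine enough quantization lowers each $R_i$ and $R_i'$ by an arbitrarily small amount, and we may assume that all alphabets are finite.

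\textbf{Independent blocks.} Let $p(o|a,\mathbf h)$ be the probability of the quantized output pair $o$ of one block, given its input pair $a$ and its $3m$ fading coefficients $\mathbf h$. Consider the discrete memoryless relay channel $\bar p(o|a)=\E\,p(o|a,\mathbf H)$. Apply \eqref{eq:CE} to a product of independent uses of $\bar p$, with a fraction $w$ in the first mode and the rest in the second. All informations add over the uses.

In a single use, the right-hand side of \eqref{eq:CEc} exceeds the left-hand side by at least $R_0$. The first term of \eqref{eq:CE} equals $R_1$, because $\bX_r$ is independent of $(U,\bY_r)$ and because $(J,\Xi)$ affects the outputs only through $\bX$. For the latter reason,
\[
H(\hat Y|U,\bX,\bX_r,\bY)=H(\hat Y|U,J,\bX,\bX_r,\bY)\le H(\hat Y|J),
\]
so the second term is at least $R_2$. The capacity of $\bar p$ is thus at least the minimum in the proposition.

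\textbf{Interleaving.} It remains to show that if $R$ is achievable on $\bar p$, then $R/m$ is achievable on the fading channel. We use random permutations, in the spirit of Ahlswede's robustification technique \cite{Ahl}. Fix $0<\delta<1/4$. Take a code for $\bar p$ of length $n\ge1/\delta$, with message set $\mathcal M$, rate at least $R-\delta$, and maximal error probability at most $\delta$.

Run $N$ copies of this code over $n$ rounds of $N$ blocks each. In round $j$, copy $i$ sends its $j$th symbol in block $\pi_j(i)$, where $\pi_1,\ldots,\pi_n$ are independent uniform permutations known to all terminals. The relay needs only observations from earlier rounds, so it is causal. For any one copy, the message and an output sequence $o_1,\ldots,o_n$ determine the inputs $a_1,\ldots,a_n$. The probability of that output sequence is
\begin{equation}\label{eq:prod}
\E\prod_{j=1}^n\Biggl[\frac1N\sum_{l=1}^Np(o_j|a_j,\mathbf H_{(j-1)N+l})\Biggr],
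\end{equation}
where $\mathbf H_l$ is the fading in block $l$.

Ergodic Gaussian processes are weakly mixing, and weak mixing is preserved by independent products and by powers of the shift \cite{CFS}. Hence $\{\mathbf H_l\}$ is stationary and ergodic. Each bracket in \eqref{eq:prod} lies in $[0,1]$ and tends in mean to $\bar p(o_j|a_j)$ as $N\to\infty$. There are finitely many messages and output sequences. So for large $N$ each copy errs with probability at most $2\delta$, whatever the messages.

By Markov's inequality, more than $\sqrt\delta N$ copies err with probability at most $2\sqrt\delta$. Restrict the $N$ messages to a code in $\mathcal M^N$ of minimum Hamming distance greater than $2\sqrt\delta N$, which corrects $\sqrt\delta N$ errors. Greedy selection gives such a code with at least $2^{-N}|\mathcal M|^{N(1-2\sqrt\delta)}$ words. Some fixed choice of the permutations then has average error probability at most $2\sqrt\delta$, at a rate of at least
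\[
\frac{(1-2\sqrt\delta)(R-\delta)-\delta\log2}{m}.
\]
Letting $\delta\downarrow0$ completes the proof.

\end{document}
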